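# Finite-Order Saturation of Adjacent Derivatives and Stability Criteria in Semialgebraic Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a closed subset of $\mathbb R^N$ be described by polynomials of degree at most $d$. We prove that every nonempty limit of its magnifications about converging centres is a translate of an adjacent set of order at most $d^{O(N^2)}$, and that the exponent $N^2$ is optimal. For closed semialgebraic maps, the Aubin property and calmness are characterized by adjacent derivatives of bounded order at the reference point alone. For semialgebraic vector optimization problems with a Lipschitz, compact-valued feasible set map, we obtain necessary and sufficient stability conditions and an exact formula for all adjacent derivatives of the weak perturbation map.

## 1. Introduction

Two questions are asked about the perturbation map of a parametrized vector optimization problem. One is whether it depends continuously, or in a Lipschitz way, on the parameter. The other is how its derivatives follow from those of the feasible set map. Higher-order derivatives are usually studied with the second question in mind. For semialgebraic problems, they turn out to decide Lipschitz stability as well.

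Derivative formulas have a long history. In [1], Tanino compared the contingent derivative of the perturbation map with the minimal points of the derivative of the feasible set map. In [2], Kuk et al. treated weak and proper perturbation maps. In [3], Luc et al. gave conditions for semi-differentiability, and in [4], Bao and Cao obtained second-order formulas under uniform proper efficiency and an error bound. In [5], Sun and Li considered all orders. They showed that the adjacent derivatives of a Lipschitz map are lower semicontinuous, and that differentiation commutes with weak minimization under Lipschitz, domination and minicompleteness assumptions. These results are sufficient conditions. They leave open what continuity of the derivatives says about the map itself, and whether each new order brings new information.

Exact stability criteria use other objects. Aubin's criterion [6, 7] needs first-order derivatives at all nearby points. Mordukhovich's criterion [8] uses limits of normals at nearby points. In [9], Gfrerer and Outrata combined derivatives with directional limiting coderivatives to obtain sufficient conditions. The first-order derivative at the reference point characterizes isolated calmness [10], but neither calmness nor the Aubin property. In [11], Daniilidis and Pang proved that semialgebraic maps are generically stable, which does not settle stability at a prescribed point.

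Our main result is that the adjacent sets of a closed semialgebraic set stop producing anything new, up to translation, at a finite order. By that order they include every nonempty limit of magnifications about nearby points. The worst-case order for sets of degree $d$ in $\mathbb R^N$, $N\ge5$, is $d^{\Theta(N^2)}$. We then prove the following.

- A closed semialgebraic map has the Aubin property exactly when its adjacent derivatives at the reference point, up to a bounded order, are lower semicontinuous. Calmness has a similar characterization.
- For semialgebraic problems with a Lipschitz, compact-valued feasible set map, a local form of the minicompleteness in [5] is equivalent to the derivative formula of [5] together with weak domination.
- For the same problems, an exact derivative formula holds without minicompleteness or domination.

Some of the ideas have precedents in real and complex geometry. Testing inequalities along arcs is classical [14]. The semialgebraicity of Hausdorff limits [12, 13], combined with curve selection, shows that each limit is attained along some arc. Our bound on the order of that arc uses a version of the critical point method [15]. To our knowledge, the bound, its sharpness and the criteria above are new.

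Section 2 collects definitions and tools. Section 3 contains the saturation theorem and the criteria for general maps. Section 4 treats the weak perturbation map.

## 2. Preliminaries

Let $X=\mathbb R^n$ and $Y=\mathbb R^p$. All norms are Euclidean, and $B$ is the closed unit ball. Let $K\subseteq Y$ be a pointed closed convex cone with nonempty interior.

**Definition 2.1** (see [5]). For $Q\subseteq Y$, put $\operatorname{WMin}_KQ=\{y\in Q:(Q-y)\cap(-\operatorname{int}K)=\emptyset\}$. The set $Q$ has the *weak domination property* if $Q\subseteq \operatorname{WMin}_KQ+(\operatorname{int}K\cup\{0\})$.

**Definition 2.2** (see [17]). Let $G:X\rightrightarrows Y$ and $\bar y\in G(\bar x)$.

(i) $G$ is *lower semicontinuous* (l.s.c.) if $\operatorname{dist}(y,G(x_j))\to0$ whenever $x_j\to x$ in $X$ and $y\in G(x)$.

(ii) $G$ has the *Aubin property* at $(\bar x,\bar y)$ if, for some $\kappa\ge 0$ and some neighborhood $V$ of $\bar y$,
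$$G(x)\cap V\subseteq G(x')+\kappa|x-x'|B\quad\text{for all }x,x'\text{ near }\bar x.$$

(iii) $G$ is *calm* at $(\bar x,\bar y)$ if the condition in (ii) holds with $x'=\bar x$ fixed.

**Definition 2.3** (see [6]). For $m\ge1$ and $\bar q\in C\subseteq\mathbb R^N$, the *$m$th-order adjacent set* $T_C^{b(m)}(\bar q,w_1,\dots,w_{m-1})$ consists of all $w$ such that
$$\operatorname{dist}(\bar q+tw_1+\dots+t^{m-1}w_{m-1}+t^mw,\;C)=o(t^m)\quad\text{as }t\downarrow0.$$
For $\omega=(u_1,v_1,\dots,u_{m-1},v_{m-1})$, the *$m$th-order adjacent derivative* $D^{b(m)}G(\bar x,\bar y,\omega)$ is the map whose graph is $T^{b(m)}_{\operatorname{Graph}G}(\bar x,\bar y,\omega)$. We write $D^m_\omega G$ for short.

Nonempty closed sets *converge* if their distance functions converge pointwise. Every sequence of closed sets that meet a fixed ball has a convergent subsequence [17, Chapter 4].

**Definition 2.4.** A *blow-up* of closed sets $C_1,\dots,C_s\subseteq\mathbb R^N$ at $\bar q$ is a tuple of nonempty closed sets $T_1,\dots,T_s$ such that, for some $q_j\to\bar q$ and positive $r_j\to0$,
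$$(C_i-q_j)/r_j\to T_i\quad\text{for every }i.$$
The blow-up *has order $m$* if there are $w_1,\dots,w_m$ such that
$$T_i=T^{b(m)}_{C_i}(\bar q,w_1,\dots,w_{m-1})-w_m\quad\text{for every }i.$$

Replacing $t$ by a power of $t$ shows that a blow-up of order $m$ also has every multiple of $m$ as an order.

A semialgebraic set has *degree at most $d$* if it is a finite Boolean combination of sign conditions on polynomials of degree at most $d$. The number of polynomials is unrestricted. We always take $d\ge2$, and constants implied by $O(\cdot)$ in exponents are absolute. We freely use semialgebraic choice, monotonicity, cylindrical decomposition and the Łojasiewicz inequality [18].

**Lemma 2.5** (see [15, Theorems 14.16 and 13.22] and [16]).

(i) *Projecting a set of degree at most $d$ along $k$ coordinates gives a set of degree at most $d^{O(k)}$.*

(ii) *Let $\mathcal R$ be a real closed field with a subfield $\mathcal L$. A nonempty subset of $\mathcal R^k$ described by polynomials over $\mathcal L$ of degree at most $d$ contains a point defined over an extension of $\mathcal L$ of degree at most $d^{O(k)}$.*

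(iii) *If $A\subseteq\mathbb R^k$ has degree at most $d$, every point of $\operatorname{cl}A\setminus A$ is the limit of a semialgebraic path in $A$ that lies on an algebraic curve of degree at most $d^{O(k)}$.*

Let $\mathcal K$ be the field of convergent real Laurent series. Its real closure is the field $\mathcal R$ of convergent real Puiseux series. We need two standard facts.

**(P1)** A semialgebraic path $g(\varepsilon)$ is, for small $\varepsilon>0$, a Laurent series in some $\varepsilon^{1/\nu}$. If $\nu$ is least, then $t\mapsto(t^\nu,g(t^\nu))$ extends injectively to a small punctured complex disc. This $\nu$ is the degree over $\mathcal K$ of the field generated by the coordinates of $g$.

**(P2)** Suppose that the graph or the epigraph of a real function $h$ is described by finitely many polynomials. Then $h(a)$ is a root of one of them, $P(a,\cdot)$, that is not identically zero. Otherwise all signs would be constant near $h(a)$ in the fibre over $a$. Along a semialgebraic path $a(t)$, one polynomial $P$ serves for all small $t$.

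**Lemma 2.6.** *Let $C$ be closed and semialgebraic, $\bar q\in C$, and $c(t)=\bar q+\sum_{i\le m}t^iw_i$. Put $T=T^{b(m)}_C(\bar q,w_1,\dots,w_{m-1})-w_m$. Every cluster point, as $t\downarrow0$, of points of $(C-c(t))/t^m$ lies in $T$. If $T\ne\emptyset$, these sets converge to $T$.*

*Proof.* For each $w$, the semialgebraic function $t^{-m}\operatorname{dist}(c(t)+t^mw,C)$ has a limit in $[0,\infty]$, which vanishes exactly when $w\in T$. This proves the first assertion. If $T\neq\emptyset$, every sequence of the sets has a convergent subsequence, and its limit must be $T$. □

## 3. Saturation of Higher-Order Adjacent Derivatives of Set-Valued Maps

By Lemma 2.6, nonempty adjacent sets are blow-ups. We first prove the converse, with a uniform bound on the order.

**Theorem 3.1.** *Let $C_1,\dots,C_s\subseteq\mathbb R^N$ be nonempty, closed and semialgebraic. Let $\mathcal E$ be a finite set of nonzero polynomials of degree at most $\Delta$ whose product vanishes on the graph of each function $\operatorname{dist}(\cdot,C_i)$. Then every blow-up of $C_1,\dots,C_s$, at any point, has an order*
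$$m\le(\Delta+1)^{2N+2}.\tag{3.1}$$
*In particular, there is an integer $M(N,d)\le d^{O(N^2)}$ such that every blow-up of closed sets of degree at most $d$ has an order $m\le M(N,d)$.*

*Proof.* If $C_i$ has degree at most $d$, the epigraph of its distance function has degree at most $d^{O(N)}$ by Lemma 2.5(i). So the last assertion follows from (P2) and (3.1).

To prove (3.1), take $\bar q=0$ and put $k=N+1$. For $u=(q,r)$ in $H=\mathbb R^N\times(0,\infty)$, let $\delta_u$ be the tuple of functions
$$\delta_{u,i}(w)=r^{-1}\operatorname{dist}(q+rw,C_i).$$
On tuples of 1-Lipschitz functions, use the metric
$$\varrho(\delta,\delta')=\max_i\sup_w\frac{|\delta_i(w)-\delta_i'(w)|}{1+|w|^2}.$$
It induces pointwise convergence, its closed balls are compact, and $u\mapsto\delta_u$ is continuous. Let $u^{(j)}\to0$ define the given blow-up, so that $\delta_{u^{(j)}}\to\psi:=(\operatorname{dist}(\cdot,T_i))_i$.

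*Step 1. Conditions of low degree on $u$.* For $E\in\mathcal E$, expand
$$E(q+rw,r\rho)=\sum_\alpha e_\alpha(u)\,(w,\rho)^\alpha.$$
The polynomials $e_\alpha$ have degree at most $\Delta$. They have no common zero in $H$, since the substitution is invertible. Pass to a subsequence along which, for each $E$, one fixed coefficient $e_*$ has the largest modulus and each ratio $e_\alpha/e_*$ has a limit $c_\alpha$. The polynomial $\bar E=\sum_\alpha c_\alpha(w,\rho)^\alpha$ is nonzero because $c_*=1$.

Let $(A_i,B_i)_{i\in I}$ list the pairs $(\pm(e_\alpha-c_\alpha e_*),\,e_*)$ for all $E$ and $\alpha$, together with $(\pm u_1,1),\dots,(\pm u_k,1)$. Let $H_0\subseteq H$ be the open set where no $B_i$ vanishes. For $\theta\in(1,2)^I$, to be chosen below, and $\varepsilon>0$, put
$$\Omega_\varepsilon=\{u\in H_0: A_i(u)/B_i(u)\le\theta_i\varepsilon\ \text{ for all }i\in I\}.$$
This set contains $u^{(j)}$ for large $j$, and it lies in $[-2\varepsilon,2\varepsilon]^k$. It is also closed in $H$. Indeed, $|e_\alpha|\le(|c_\alpha|+2\varepsilon)|e_*|$ on it, so a limit point with $e_*=0$ would be a common zero of the $e_\alpha$.

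*Step 2. These conditions leave finitely many possible limits.* Suppose that $\psi'$ is a limit of tuples $\delta_u$ with $u\in\Omega_\varepsilon$ and $\varepsilon\to0$. Divide the identity $\prod_E E(q+rw,r\delta_{u,i}(w))=0$ by $\prod_E e_*(u)$ and pass to the limit. We get
$$\prod_{E\in\mathcal E}\bar E(w,\psi_i'(w))=0\quad\text{for all }w\text{ and }i.\tag{3.2}$$
Take a cylindrical decomposition adapted to the nonzero polynomial $\prod\bar E$. Over each open cell of $\mathbb R^N$, its zero set consists of finitely many disjoint continuous graphs, and $\psi_i'$ must follow one of them. The open cells have dense union. Hence (3.2) has finitely many continuous solutions, all semialgebraic. One of them is $\psi$.

Choose $\eta>0$ so that all other solutions are at distance greater than $\eta$ from $\psi$, and put
$$\Omega'_\varepsilon=\{u\in\Omega_\varepsilon:\varrho(\delta_u,\psi)\le\eta\}.$$
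These sets are nonempty and form a semialgebraic family. Compactness and (3.2) give
$$\sup\{\varrho(\delta_u,\psi):u\in\Omega'_\varepsilon\}\to0\quad\text{as }\varepsilon\downarrow0.\tag{3.3}$$
In particular, $\Omega'_\varepsilon$ is both open and closed in $\Omega_\varepsilon$ for small $\varepsilon$.

*Step 3. A path of critical points.* For $a\in\mathbb R^k$, put $\Lambda(u)=r(1+\langle a,u\rangle)$ and $P_i=A_i-\theta_i\varepsilon B_i$. For $J\subseteq I$, consider the following system in $(u,\lambda)\in H_0\times\mathbb R^J$:
$$P_i=0\quad(i\in J),\qquad \nabla\Lambda-\sum_{i\in J}\lambda_i\nabla_uP_i=0.\tag{3.4}$$
Its derivative with respect to $((\theta_i)_{i\in J},a)$ is block triangular. The diagonal blocks have determinants $\prod_{i\in J}(-\varepsilon B_i)$ and $2r^k$, so this derivative is invertible. By the parametric form of Sard's theorem, almost every $(\varepsilon,\theta,a)$ has two properties, for all $J$:

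- the gradients $\nabla_uP_i$, $i\in J$, are independent at every common zero of these $P_i$ in $H_0$;
- the Jacobian of (3.4) in $(u,\lambda)$ is invertible at every solution.

By Fubini's theorem, we can fix $(\theta,a)$ so that both hold for almost every $\varepsilon$. The exceptional values of $\varepsilon$ form a semialgebraic null set, which is finite. So both properties hold for all small $\varepsilon$.

For small $\varepsilon$, we have $r/2\le\Lambda\le2r$ on $\Omega'_\varepsilon$. This set is bounded and closed in $H$, so $\Lambda$ attains a maximum on it. By Step 2, a maximizer is a local maximizer on $\Omega_\varepsilon$. It therefore solves (3.4), where $J$ is its set of active constraints and $|J|\le k$. Semialgebraic choice gives one set $J$ and a semialgebraic path of solutions $(u(\varepsilon),\lambda(\varepsilon))$ with $u(\varepsilon)\in\Omega'_\varepsilon$ for all small $\varepsilon$.

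*Step 4. The order of the path.* Substitute $\varepsilon=t^\nu$ with $\nu$ least, as in (P1). Since $u\to0$, it is analytic in $t$. Its last coordinate is $r(t)=\gamma t^m+O(t^{m+1})$ with $\gamma>0$ and $m\ge1$.

The Jacobian determinant of (3.4) along the path is a nonzero Laurent series, so it has no zero in a small punctured complex disc. Near each corresponding point, the complex solutions $(\varepsilon,u,\lambda)$ of (3.4) are therefore exactly the points of the parametrized curve.

For small $b\ne0$, the equation $r(t)=b$ has $m$ distinct roots in this disc. By (P1), they give $m$ distinct isolated solutions of the square system formed by (3.4) and $r=b$. This system has at most $2k$ equations of degree at most $\Delta+1$, and one linear equation. Bézout's inequality gives $m\le(\Delta+1)^{2k}$.

Finally, take $\tau=r(t)^{1/m}$ as a new analytic parameter, and write $q=\sum_{i\ge1}\tau^iw_i$. By (3.3), $(C_i-q)/\tau^m\to T_i$. Terms of $q$ of degree greater than $m$ do not affect these limits. Hence the blow-up has order $m$. □

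The next example shows that the exponent $N^2$ cannot be reduced.

**Example 3.2.** Let $a,b\ge1$, $L=d^b$ and $N=a+b+3$, with coordinates $(x_0,\dots,x_a,s,z_0,\dots,z_b)$. For $1\le i\le a$, define $V_i$ by
$$z_0=sx_{i-1},\qquad s^{d-1}z_j=z_{j-1}^d\quad(1\le j\le b),\qquad z_b=sx_i.$$
Then $V_i=Z\cup W_i$, where $Z=\{s=0,\ z=0\}$ and
$$W_i=\{x_i=x_{i-1}^L,\ \ z_j=sx_{i-1}^{d^j}\ \ (0\le j\le b)\}.$$
Put $W_0=\{x_a=0,\ z=0\}$ and $C=W_0\cup V_1\cup\dots\cup V_a$. This set has degree at most $d$, and it is a union of $a+2$ manifolds of equal dimension. For $i\ge 1$, the tangent space of $W_i$ at $0$ is $\Pi_i=\{x_i=0,\ z=0\}$.

The centres $x_i=t^{L^i}$, $s=0$, $z=0$ and the scale $t^{L^a}$ give the blow-up
$$T=Z\cup\Pi_1\cup\dots\cup\Pi_a\cup\{x_a=-1,\ z=0\}.$$
Suppose that $T$ has order $m$ along a polynomial arc starting at $0$. Each manifold contributes at most one translate of its tangent space, and it contributes only if its equations hold up to $O(t^m)$ along the arc. Since $T$ has $a+2$ distinct pieces, all the manifolds contribute, and $W_0$ and $W_a$ give the two parallel pieces. Consequently,
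$$x_i(t)-x_{i-1}(t)^L=O(t^m)\quad(1\le i\le a),\qquad |x_{a-1}(t)|^L/t^m\to1.$$
Thus $x_{a-1},x_{a-2},\dots,x_0$ vanish to the orders $m/L,m/L^2,\dots,m/L^a$. So $L^a=d^{ab}$ divides $m$. It follows that
$$M(N,d)\ge d^{\lfloor (N-3)^2/4\rfloor}\qquad(N\ge5).$$

Theorem 3.1 makes the family of adjacent sets stable with respect to the base point. Write $T^\circ=\{\xi:\langle\xi,w\rangle\le0\text{ for all }w\in T\}$, and let $N_C(q)$ be the limiting normal cone [17].

**Corollary 3.3.** *Let $C\subseteq\mathbb R^N$ be closed and of degree at most $d$, and let $m=M(N,d)!$. For $q\in C$, let $\mathcal A(q)$ be the family of all sets $T-w$, where $T$ is an $m$th-order adjacent set of $C$ at $q$ and $w\in T$.*

(i) *Every nonempty adjacent set at $q$, of any order, has a translate in $\mathcal A(q)$.*

(ii) *If $q_j\to q$ in $C$ and $T_j\in\mathcal A(q_j)$, then a subsequence of $(T_j)$ converges to a member of $\mathcal A(q)$.*

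(iii) $N_C(q)=\bigcup_{T\in\mathcal A(q)}T^\circ$.

*Proof.* By Theorem 3.1 and Lemma 2.6, $\mathcal A(q)$ is the family of all blow-ups at $q$ that contain $0$. This gives (i), and a diagonal sequence gives (ii).

Let $\xi\in N_C(q)$ be the limit of regular normals $\xi_j$ at points $q_j\to q$. Choose $0<r_j<1/j$ so that
$$\langle\xi_j,q'-q_j\rangle\le|q'-q_j|/j\quad\text{for }q'\in C\cap(q_j+jr_jB).$$
Any subsequential limit $T$ of $(C-q_j)/r_j$ lies in $\mathcal A(q)$ and satisfies $\xi\in T^\circ$.

Conversely, let $T=\lim(C-q_j)/r_j$ belong to $\mathcal A(q)$, and let $\xi\in T^\circ$. Then $0$ is the unique nearest point to $\xi$ in $T$. Hence nearest points $w_j$ to $\xi$ in $(C-q_j)/r_j$ tend to $0$. The vectors $\xi-w_j$ are proximal normals to $C$ at $q_j+r_jw_j$, so $\xi\in N_C(q)$. □

We now prove a converse of the lower semicontinuity statement in [5, Proposition 3.10]. A converse follows from Corollary 3.3(iii) and [8], but a direct argument gives a smaller order when $p$ is small.

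**Theorem 3.4.** *There is an integer $M_1(n,p,d)\le d^{O(p(n+p))}$ with the following property. If $G:X\rightrightarrows Y$ has a closed graph of degree at most $d$ and $\bar y\in G(\bar x)$, then these statements are equivalent:*

(a) *$G$ has the Aubin property at $(\bar x,\bar y)$;*

(b) *for some $\kappa$, we have $D^m_\omega G(x)\subseteq D^m_\omega G(x')+\kappa|x-x'|B$ for all $m,\omega,x,x'$;*

(c) *$D^m_\omega G$ is l.s.c. for all $m\le M_1$ and all $\omega$;*

(d) *$\operatorname{Dom}D^m_\omega G$ is either empty or equal to $X$, for all $m\le M_1$ and all $\omega$.*

*Proof.* Assume (a), and let $y\in D^m_\omega G(x)$. Apply the Aubin inclusion to graph points that realize $(x,y)$, changing their parameter by $t^m(x'-x)$. After rescaling, the new points have a cluster point $(x',y')$ with $|y'-y|\le\kappa|x'-x|$. By Lemma 2.6, $y'\in D^m_\omega G(x')$. This proves (b), and (b) implies (c) and (d).

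Suppose now that (a) fails, and put $N=n+p$. Let $\Sigma$ consist of all $(x,y,x',R,\varepsilon)$ with $R,\varepsilon>0$ such that
$$y\in G(x),\qquad |x-x'|\le\varepsilon R,\qquad G(x')\cap(y+RB)=\emptyset.$$
The Aubin inclusion fails with $\kappa=1/\varepsilon$ at points within $\varepsilon^2$ of the reference point. Taking $R=|x-x'|/\varepsilon$ shows that $(\bar x,\bar y,\bar x,0,0)\in\operatorname{cl}\Sigma$.

The set $\Sigma$ has degree at most $d^{O(p)}$. By Lemma 2.5(iii), this point is approached by a path in $\Sigma$ on a curve of degree $\Delta_1\le d^{O(pN)}$. Parametrize the path as $\gamma(t)$, with $\varepsilon$ the least power of $t$ given by (P1). By Bézout's inequality, a polynomial of degree $j$ that is not identically zero along $\gamma$ vanishes at $t=0$ to order at most $j\Delta_1$.

Along $\gamma$, let $h(t)$ be the distance between $\operatorname{Graph}G$ and the compact set $\{x'\}\times(y+RB)$. Then $0<h\le\varepsilon R$. By Lemma 2.5(i) and (P2), there is a nontrivial relation
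$$\sum_iP_i(\gamma(t))\,h(t)^i=0,\qquad \deg P_i\le d^{O(N)}.$$
The first coefficient that is not identically zero is $O(h(t))$. Therefore
$$h(t)\ge c\,t^\mu\quad\text{for some }c>0\text{ and some integer }\mu\le d^{O(pN)}.\tag{3.5}$$

Next, minimize the coercive function
$$(\hat x,\hat y)\mapsto|\hat x-x'|+2\varepsilon|\hat y-y|$$
over $\operatorname{Graph}G$. Comparison with $(x,y)$ shows that the minimum $\beta(t)$ is at most $\varepsilon R$. Hence every minimizer satisfies
$$|\hat y-y|\le R/2,\qquad h\le|\hat x-x'|\le\varepsilon R.\tag{3.6}$$
In particular, the minimizers tend to $(\bar x,\bar y)$.

By Lemma 2.5(i) and (P2), $\beta$ has degree at most $d^{O(N)}$ over $\mathcal K$. After we add two variables for the two norms, the minimizers are described by polynomials of degree at most $d$ over $\mathcal K(\beta)$. This set has a point over $\mathcal R$, by semialgebraic choice. Lemma 2.5(ii) and (P1) now give a path of minimizers that is analytic in $\tau=t^{1/\nu}$, where $\nu\le d^{O(N)}$.

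Let $(u_i,v_i)$ be the Taylor coefficients of this path. Put $m=\nu\mu+1\le d^{O(pN)}$ and $\omega=(u_i,v_i)_{i<m}$. Then $v_m\in D^m_\omega G(u_m)$. Let $\xi$ be the limit of the unit vectors $(\hat x-x')/|\hat x-x'|$. If $v_m+b\in D^m_\omega G(u_m+a)$, minimality gives
$$|\hat x-x'+\tau^m(a+o(1))|-|\hat x-x'|\ge-2\varepsilon\tau^m(|b|+o(1)).$$
By (3.5) and (3.6), $\tau^m=o(|\hat x-x'|)$. Dividing by $\tau^m$ and letting $\tau\downarrow0$, we obtain $\langle\xi,a\rangle\ge0$.

Thus $D^m_\omega G$ is nonempty at $u_m$ and empty at $u_m-s\xi$ for every $s>0$. So (c) and (d) both fail. □

**Theorem 3.5.** *Let $G:X\rightrightarrows Y$ have a closed graph of degree at most $d$, and let $\bar y\in G(\bar x)$. Then $G$ is calm at $(\bar x,\bar y)$ if and only if*
$$D^{b(m)}G(\bar x,\bar y,0,v_1,\dots,0,v_{m-1})(0)=T^{b(m)}_{G(\bar x)}(\bar y,v_1,\dots,v_{m-1})\tag{3.7}$$
*for all $m\le M(n+p,d)$ and all $v_1,\dots,v_{m-1}$. In that case, (3.7) holds for every $m$.*

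*Proof.* The inclusion $\supseteq$ always holds. A point of the left side is realized with parameters $\bar x+o(t^m)$, so calmness gives $\subseteq$ for every $m$.

If $G$ is not calm, there are graph points $(x_j,y_j)\to(\bar x,\bar y)$ with
$$r_j:=\operatorname{dist}(y_j,G(\bar x))>j|x_j-\bar x|.$$
Blow up $\operatorname{Graph}G$ and $\{\bar x\}\times G(\bar x)$ with centres $(\bar x,y_j)$ and scales $r_j$. Along a subsequence, we obtain $(T_1,T_2)$ with
$$0\in T_1,\qquad \operatorname{dist}(0,T_2)=1,\qquad T_2\subseteq\{0\}\times Y.$$
By Theorem 3.1, this pair has an order $m\le M(n+p,d)$, with vectors $w_i=(u_i,v_i)$. Since $\emptyset\ne T_2\subseteq\{0\}\times Y$, we have $\sum_{i\le m}t^iu_i=o(t^m)$. So all $u_i$ vanish. Then $v_m$ belongs to the left side of (3.7) but not to the right side. □

## 4. Necessary and Sufficient Stability Conditions for Weak Perturbation Map

Throughout this section, $K$ is semialgebraic and $U\subseteq X$ is a closed ball. The feasible set map $F$ is semialgebraic, has domain $U$, has compact values, and is Lipschitz on $U$ in the Hausdorff distance. The weak perturbation map is
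$$S(x)=\operatorname{WMin}_KF(x).$$
We fix $\bar x\in\operatorname{int}U$ and $\bar y\in S(\bar x)$.

We use the scalarization of [19]. Choose $e\in\operatorname{int}K$, and put
$$\sigma(y)=\min\{\tau:\tau e-y\in K\},\qquad \varphi(x,y)=\min_{y'\in F(x)}\sigma(y'-y).$$
The function $\sigma$ is finite and sublinear. It is nonpositive exactly on $-K$ and negative exactly on $-\operatorname{int}K$. Hence $\varphi$ is semialgebraic and Lipschitz on $U\times Y$, and
$$F(x)+K=\{y:\varphi(x,y)\le0\},\qquad S(x)=\{y\in F(x):\varphi(x,y)=0\},\tag{4.1}$$
$$\varphi(x,y)\le\varphi(x,y')+\sigma(y'-y),\qquad \varphi(x,y+\tau e)=\varphi(x,y)-\tau.\tag{4.2}$$
In particular, $\operatorname{Graph}S$ is compact and semialgebraic, so all results of Section 3 apply to $S$.

**Theorem 4.1.** *Suppose that $F(x)=\{y:(x,y,z)\in\Gamma\text{ for some }z\in\mathbb R^l\}$, where $\Gamma$ and $K$ have degree at most $d$. There is an integer*
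$$M_2\le d^{O(p(n+p)(l+p))},$$
*depending only on $n,p,l,d$, such that $S$ has the Aubin property at $(\bar x,\bar y)$ if and only if $D^m_\omega S$ is l.s.c. for all $m\le M_2$ and all $\omega$. In that case, the nonempty derivatives of all orders have domain $X$ and a common Lipschitz constant.*

*Proof.* A point $y\in F(x)$ lies outside $S(x)$ exactly when there are $y'$, $z$ and $\tau>0$ with $(x,y',z)\in\Gamma$ and $y-y'-\tau e\in K$. By Lemma 2.5(i), $\operatorname{Graph}S$ has degree at most $d^{O(l+p)}$. Now apply Theorem 3.4. □

For two objectives, $n\ge2$ parameters and $l\ge1$ decision variables, the bound is $d^{O(nl)}$. The following example shows that this is optimal up to the constant in the exponent. It also shows that smoothness cannot replace semialgebraicity.

**Example 4.2.** Let $K=\mathbb R^2_+$, $a=n-1$, $x=(x_0,\dots,x_a)$ and $L=d^l$. On the unit ball, put
$$S_0(x)=\{(-x_a^2,0)\}\cup\{(-x_a^2,\ x_{i-1}^{2L}-x_i^2):1\le i\le a\},\qquad F(x)=S_0(x)\cup\{0\}.$$
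Both maps are Lipschitz. For the $i$th branch, the equations $z_1=x_{i-1}^d$ and $z_{j+1}=z_j^d$ give $x_{i-1}^{2L}=z_l^2$. So $F$ has the form required in Theorem 4.1.

Let $A=\{x:|x_i|\le|x_{i-1}|^L\text{ for }1\le i\le a\}$. Then $S=F$ on $A$, and $S=S_0$ off $A$. For $x\in A$,
$$\operatorname{dist}(0,S_0(x))\le x_a^2\le|x|^{2L^a}.$$
At the origin, $S$ and $S_0$ therefore have the same derivatives of every order $m<2L^a=2d^{l(n-1)}$. All these derivatives are l.s.c.

However, take $x_i=t^{L^i}$ with $t>0$ small. Then $0\in S(x)$. After an arbitrarily small increase of $x_a$, every point of $S$ is at distance at least $t^{2L^a}$ from $0$. So $S$ does not have the Aubin property at the origin.

If we take $a=1$ and replace $x_0^L$ by $\exp(-1/x_0^2)$, the branches of $F$ are $C^\infty$. The derivatives of $S$ of all orders are then l.s.c., while the Aubin property still fails.

We turn to the derivative formula of [5]. Its main hypothesis has the following local form.

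**Definition 4.3.** $F$ is *locally minicomplete* at $(\bar x,\bar y)$ if there is a closed convex cone $\widetilde K\subseteq\operatorname{int}K\cup\{0\}$ such that $y\in S(x)+\widetilde K$ for all $(x,y)\in\operatorname{Graph}F$ near $(\bar x,\bar y)$. A tuple $\omega$ is *admissible* if $\operatorname{Graph}D^m_\omega S\neq\emptyset$.

The implication (a)⇒(b) below is a local version of [5, Lemma 4.3] that needs no domination hypothesis. The main point is the converse.

**Theorem 4.4.** *Let the graphs of $F$ and $S$ have degree at most $d'$. The following statements are equivalent:*

(a) *$F$ is locally minicomplete at $(\bar x,\bar y)$;*

(b) *for every $m$, every admissible $\omega$ and every $x\in X$, the set $D^m_\omega F(x)$ has the weak domination property, and*
$$D^m_\omega S(x)=\operatorname{WMin}_KD^m_\omega F(x);\tag{4.3}$$

(c) *the assertions in (b) hold for all $m\le M(n+p,d')$.*

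*Proof.* Write $r(x,y)=\operatorname{dist}((x,y),\operatorname{Graph}S)$.

Assume (a). There is $c>0$ such that $\sigma(-k)\le-c|k|$ on $\widetilde K$. If $y=s+k$ with $s\in S(x)$ and $k\in\widetilde K$, then (4.1) and (4.2) give
$$c|k|\le-\varphi(x,y)\le\operatorname{Lip}(\varphi)\,r(x,y).\tag{4.4}$$
Let $y\in D^m_\omega F(x)$ be realized by graph points $(x_t,y_t)$. Since $\omega$ is admissible, $r(x_t,y_t)=O(t^m)$. Decompose $y_t=s_t+k_t$ as above. By (4.4), $k_t/t^m$ has a cluster point in $\widetilde K$. Lemma 2.6 then yields
$$D^m_\omega F(x)\subseteq D^m_\omega S(x)+\widetilde K.\tag{4.5}$$

Next, let $y\in D^m_\omega S(x)$ and $y'\in D^m_\omega F(x)$ be realized by $(x_t,y_t)$ and $(x_t',y_t')$. Since $x_t-x_t'=o(t^m)$,
$$0=\varphi(x_t,y_t)\le\varphi(x_t',y_t)+o(t^m)\le t^m\sigma(y'-y)+o(t^m).$$
Thus $\sigma(y'-y)\ge0$, so $D^m_\omega S(x)\subseteq\operatorname{WMin}_KD^m_\omega F(x)$. Together with (4.5), this gives weak domination. It also gives (4.3), because a weakly minimal point must have zero $\widetilde K$-component in (4.5). Hence (b) holds, and (b) implies (c).

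Assume (c). We claim that there is an integer $j\ge1$ with the following property. If $(x,y)\in\operatorname{Graph}F$ is within $1/j$ of $(\bar x,\bar y)$ and $r=r(x,y)>0$, then some $y'\in F(x)$ satisfies
$$|y'-y|\le jr,\qquad \sigma(y'-y)\le-r/j,\qquad r(x,y')\le r/2.\tag{4.6}$$

Otherwise, choose a counterexample $(x_j,y_j)$ for each $j$, and put $r_j=r(x_j,y_j)\to0$. Blow up the graphs of $F$ and $S$ with these centres and scales. Along a subsequence, we obtain the graphs of two maps $F_\infty$ and $S_\infty$ such that
$$0\in F_\infty(0),\qquad \operatorname{dist}(0,\operatorname{Graph}S_\infty)=1.$$
By Theorem 3.1, these graphs are a common translate of the graphs of $D^m_\omega F$ and $D^m_\omega S$, with $m\le M(n+p,d')$ and $\omega$ admissible. So (c) provides $s\in S_\infty(0)$ with $\sigma(s)<0$.

It follows that $\operatorname{Graph}S$ contains points $(x_j+o(r_j),\ y_j+r_js+o(r_j))$. Since $F$ is Lipschitz, there are $y_j'\in F(x_j)$ with
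$$y_j'=y_j+r_js+o(r_j),\qquad r(x_j,y_j')=o(r_j).$$
These points satisfy (4.6) for large $j$. This contradiction proves the claim.

Put $\widetilde K=\{k:\sigma(-k)+j^{-2}|k|\le0\}$. This is a closed convex cone in $\operatorname{int}K\cup\{0\}$, and (4.6) gives $y-y'\in\widetilde K$. Start from a point $(x,y)\in\operatorname{Graph}F$ within $1/(j(2j+1))$ of $(\bar x,\bar y)$, and iterate (4.6), as in the Lyusternik–Graves argument. The total displacement is at most $2j\,r(x,y)$, so the iterates stay within $1/j$ of $(\bar x,\bar y)$. They terminate at, or converge to, a point $s\in S(x)$ with $y-s\in\widetilde K$. This proves (a). □

When (4.3) fails, the derivatives of $S$ can still be found exactly, by differentiating $F$ and its profile map $F+K$ to a higher order.

**Theorem 4.5.** *There are positive integers $\nu$ and $\ell$, depending only on $F$ and $K$, with the following property. Let $m\ge1$, $m'=\ell\nu m$ and $\omega=(u_i,v_i)_{i<m}$. Then $v_m\in D^m_\omega S(u_m)$ if and only if there are vectors $(u_i',v_i')$, $1\le i\le m'$, such that*
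$$\sum_{i\le m'}t^i(u_i',v_i')=\sum_{i\le m}t^{\nu i}(u_i,v_i)+o(t^{\nu m})\tag{4.7}$$
*and, with $\omega'=(u_i',v_i')_{i<m'}$,*
$$v'_{m'}\in D^{m'}_{\omega'}F(u'_{m'})\ \cap\ \operatorname{WMin}_KD^{m'}_{\omega'}(F+K)(u'_{m'}).\tag{4.8}$$

*Proof.* Let $c$ and $\tilde c$ be the polynomial arcs from $(\bar x,\bar y)$ with coefficients $(u_i,v_i)$ and $(u_i',v_i')$. We first show that (4.8) is equivalent to
$$\operatorname{dist}(\tilde c(t),\operatorname{Graph}F)+|\varphi(\tilde c(t))|=o(t^{m'}).\tag{4.9}$$
The estimate on the distance says exactly that $v'_{m'}$ belongs to the first set in (4.8). Assume that it holds. Then $\beta=\lim_{t\downarrow0}\varphi(\tilde c(t))/t^{m'}$ exists in $[-\infty,0]$.

If $\beta<0$, then (4.1) and (4.2) give $v'_{m'}-\tau e\in D^{m'}_{\omega'}(F+K)(u'_{m'})$ for small $\tau>0$, so (4.8) fails. If $\beta=0$, they give $\sigma(y-v'_{m'})\ge0$ for every $y$ in that derivative set, so (4.8) holds. This proves the equivalence.

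By (4.1) and the Łojasiewicz inequality, there are $\ell$ and $C$ such that
$$\operatorname{dist}(\cdot,\operatorname{Graph}S)^\ell\le C\big(\operatorname{dist}(\cdot,\operatorname{Graph}F)+|\varphi|\big)$$
on a compact neighborhood of $\operatorname{Graph}F$ in $U\times Y$. Hence (4.7) and (4.9) imply $\operatorname{dist}(c(t^\nu),\operatorname{Graph}S)=o(t^{\nu m})$. This proves sufficiency, for any $\nu$.

For necessity, let $\pi$ be a semialgebraic selection of nearest points in $\operatorname{Graph}S$. Let $d_0$ bound the degrees of the graphs of its coordinates, and put $\nu=d_0!$. By (P2) and (P1), the bounded path $\pi(c(t^\nu))$ is analytic in $t$ for every polynomial arc $c$. It lies in $\operatorname{Graph}S$. If $v_m\in D^m_\omega S(u_m)$, it equals $c(t^\nu)+o(t^{\nu m})$. Its Taylor polynomial of degree $m'$ then satisfies (4.7) and (4.9). □

We end with an example in which Theorems 4.1 and 4.5 apply although minicompleteness fails.

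**Example 4.6.** Let $K=\mathbb R^2_+$, $\bar y=0$ and $F(x)=\{y:y_1^2+(y_2-1)^2\le1\}$ for all $x\in U$. The map $S$ is constant, so all its derivatives are l.s.c. At first order,
$$D^1S(x)=\{y:y_1\le0,\ y_2=0\},\qquad \operatorname{WMin}_KD^1F(x)=\{y:y_2=0\}.$$
By Theorem 4.4, $F$ is not locally minicomplete. For $\omega=(u_1,(a,0))$, we have
$$D^2_\omega F(x)=\{y:y_2\ge a^2/2\},\qquad \operatorname{WMin}_KD^2_\omega(F+K)(x)=\{y:y_2=\min(a,0)^2/2\}.$$
These two sets meet exactly when $a\le0$. So the second-order condition (4.8) selects from $\operatorname{WMin}_KD^1F$ precisely the points of $D^1S$.
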